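# A PERIODOGRAM CRITERION FOR ADAPTIVE REGRESSION WITH STATIONARY ERRORS OF BOUNDED INFORMATION

Claude

*Autonomous unpublished manuscript*

Key Words: Adaptive estimation; Fixed design; Periodogram; Score function; Stationary errors; Wavelets.

## ABSTRACT

We determine the fixed designs for which the slope of a linear model can be estimated efficiently when the law of the stationary errors is unknown. The errors are assumed to have finite variance and uniformly bounded Fisher information matrices. They need not be ergodic or mixing, and no time series model is imposed. Among designs with vanishing leverage, one estimator is efficient under all such laws if and only if the periodograms of the design are uniformly integrable. When this condition holds, wavelet estimated scores give such an estimator. When it fails, every estimator is inefficient under some Gaussian law whose spectral density lies between 1 and 2.

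## 1 Introduction

We study the regression

$$y_t=x_t'\beta+\varepsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$

The vectors $x_t\in\mathbb R^p$ are nonrandom, may depend on $n$, and are the rows of a matrix $X$ of full rank. The errors come from a stationary sequence with unknown law $P$. They need not be centered, so an intercept is part of $P$. We ask whether a single estimator can do as well, asymptotically, as the best estimator that knows $P$.

For independent errors this is achieved by estimating the score function. See van Eeden (1970), Beran (1974) and Stone (1975) for location, and Dionne (1981), Bickel (1982) and Naranjo and McKean (1997) for regression. Kwessi, Abebe and De Souza proposed a wavelet estimate of the score for fixed designs. They ended by raising the problem of estimating efficient scores when the errors are dependent, which is our starting point.

Earlier work on dependent errors is mainly of two kinds. Grenander (1954), Hannan (1963) and Hidalgo and Robinson (2002) obtain the efficiency of generalized least squares under regularity conditions on the spectral density. Kreiss (1987), Steigerwald (1992), Drost et al. (1997), Hallin et al. (1999) and Robinson (2005) adapt to an unknown innovation density within a specified class of time series models. Rank estimators have also been developed for clustered errors (Kloke et al., 2009) and autoregressive errors (Jurečková et al., 2026).

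Once the model for the dependence is dropped, the answer depends on the design. Let $z_t=(X'X)^{-1/2}x_t$, and call the design *flat* if its periodograms

$$I_n(\lambda)=\Big|\sum_{t=1}^n z_te^{it\lambda}\Big|^2 \tag{1.2}$$

are uniformly integrable. For designs with vanishing leverage, and stationary errors with finite variance and uniformly bounded information matrices, we prove that:

1. if the design is flat, the model is locally asymptotically mixed normal along subsequences, without ergodicity or mixing;
2. if the design is flat, one estimator with wavelet estimated scores is efficient under all these laws;
3. if the design is not flat, no estimator has this property, even for Gaussian errors with spectral density between 1 and 2.

To our knowledge, no such characterization was previously available. A fixed design supplies no randomness, and stationarity supplies no rate of convergence for sample averages. We overcome this by using time shifts of the design as replicates. Flatness ensures that a small change in $\beta$ has little effect on most of these replicates.

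Section 2 states the main theorem and proves two lemmas. The score is estimated in Section 3 and the slope in Section 4. Section 5 proves the impossibility result, and Section 6 gives examples.

## 2 Preliminaries

Let $Z=X(X'X)^{-1/2}$ and $b=(X'X)^{1/2}\beta$, so that $y=Zb+\varepsilon$ and $Z'Z=I$. Put $z_t=0$ for $t\notin[1,n]$. We write $|\cdot|$ for the Euclidean norm of a vector, sequence or matrix, and $\|\cdot\|$ for the operator norm. For a finitely supported sequence $a$, let $\hat a(\lambda)=\sum_ta_te^{it\lambda}$. Integrals over the circle, the norms $\|\cdot\|_r$ and the measure $|E|$ refer to normalized Lebesgue measure. Thus $I_n=|\hat z|^2$ and $\int I_n=p$.

Our conditions are the following.

$(H_1)$ $\zeta_n:=\max_t|z_t|\to0$.

$(H_2)$ $(\varepsilon_t)_{t\in\mathbb Z}$ is strictly stationary and $E\varepsilon_0^2<\infty$.

$(H_3)$ For each $n$, $(\varepsilon_1,\dots,\varepsilon_n)$ has a density $p_n$ with $\sqrt{p_n}$ in the Sobolev space $H^1(\mathbb R^n)$. The information matrices $J_n=\int\nabla p_n\nabla p_n'/p_n$ satisfy $C_P:=\sup_n\|J_n\|<\infty$.

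**Remark 2.1.** For independent errors, $(H_3)$ is the usual assumption of finite Fisher information. It also holds for Gaussian errors with spectral density bounded away from zero. Information is convex, so $(H_3)$ is preserved by mixtures with a common bound and by adding an arbitrary independent process. The class therefore contains exchangeable, long-memory and nonergodic errors.

**Definition 2.2.** An estimator $\widehat\beta_n$ is *efficient at $P$* if there are functions $S_n\in\mathbb R^p$ and $\Gamma_n\in\mathbb R^{p\times p}$ of $\varepsilon_1,\dots,\varepsilon_n$ such that:

(a) for every $u\in\mathbb R^p$,
$$\log\frac{p_n(\varepsilon-Zu)}{p_n(\varepsilon)}=u'S_n-\tfrac12u'\Gamma_nu+o_P(1);$$

(b) $(S_n,\Gamma_n)$ is tight, and in every subsequential weak limit $(S,\Gamma)$ the matrix $\Gamma$ is symmetric and positive definite, with $S\mid\Gamma\sim N(0,\Gamma)$;

(c) for every $\beta$, $\ (X'X)^{1/2}(\widehat\beta_n-\beta)=\Gamma_n^{-1}S_n+o_P(1)$.

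Conditions (a) and (b) express local asymptotic mixed normality, along subsequences, of the model with $P$ known. They determine $S_n$ and $\Gamma_n$ up to $o_P(1)$. Condition (c) is the standard criterion for attaining the convolution bound in that model (Jeganathan, 1982; Le Cam and Yang, 2000).

Let $\mathcal F$ be the set of even measurable functions $f$ on the circle with $1\le f\le2$. It is complete in the $L^1$ metric. Let $P_f$ be the centered Gaussian law with covariances $\int e^{i(t-s)\lambda}f$, and let $\Omega_f$ be its $n\times n$ covariance matrix. Then $I\preceq\Omega_f\preceq2I$, so $P_f$ satisfies $(H_2)$ and $(H_3)$. For any design, (a) and (b) hold with $S_n=Z'\Omega_f^{-1}\varepsilon$ and $\Gamma_n=Z'\Omega_f^{-1}Z$. Efficiency at $P_f$ therefore means asymptotic equivalence to generalized least squares.

**Theorem 2.3.** *Under $(H_1)$, the following are equivalent.*

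*(i) The design is flat:* $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}\int I_n\,1\{I_n>M\}=0$.

*(ii) Some estimator is efficient at every $P$ satisfying $(H_2)$ and $(H_3)$.*

*(iii) Some estimator is efficient at $P_f$ for every $f\in\mathcal F$.*

Clearly (ii) implies (iii). Theorem 4.2 shows that (i) implies (ii), and Theorem 5.2 shows that (iii) implies (i).

For an $L^2$-bounded sequence $v=(v_n)$ of vector-valued functions on the circle, let $\kappa(v)$ be the infimum of $\limsup_n\|v_n-\tilde v_n\|_2$ over all uniformly bounded sequences $\tilde v$. This is a seminorm, and

$$\kappa(v)=\lim_{M\to\infty}\limsup_n\|(|v_n|-M)_+\|_2=\lim_{M\to\infty}\limsup_n\|v_n1\{|v_n|>M\}\|_2. \tag{2.1}$$

The second equality uses $x1\{x>LM\}\le(1-1/L)^{-1}(x-M)_+$ for $L>1$. Flatness means $\kappa(\hat z)=0$.

Let $T$ be the shift, $(T^se)_t=e_{t+s}$, and let $\partial_t=\partial/\partial e_t$. Denote by $\mathcal C$ the bounded $C^1$ functions of finitely many coordinates that have bounded gradient.

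**Lemma 2.4.** *Under $(H_2)$ and $(H_3)$ there is $h\in L^2(P)$ such that $h_t=h(T^t\varepsilon)$ satisfies*

$$E\,\partial_t\Phi=E\,h_t\Phi\quad(\Phi\in\mathcal C),\qquad E\Big|\sum_ta_th_t\Big|^2\le C_P|a|^2 \tag{2.2}$$

*for all finitely supported $a$. Also $E(h_t\mid\varepsilon_1,\dots,\varepsilon_n)=-\partial_tp_n/p_n$ for $1\le t\le n$.*

*Proof.* Integrating by parts on a block containing all the coordinates involved gives
$$\Big|E\sum_ta_t\partial_t\Phi\Big|^2\le C_P|a|^2E\Phi^2 .$$
Since $\mathcal C$ is dense in $L^2(P)$, the Riesz theorem gives unique $h_t$ satisfying (2.2). Uniqueness and stationarity give $h_t=h_0\circ T^t$. The last assertion follows by taking $\Phi$ to depend only on $e_1,\dots,e_n$. □

For independent errors with density $p_1$, $h_t$ is the familiar score $-(\log p_1)'(\varepsilon_t)$. In general it depends on both the past and the future. We will also use the following consequence of the spectral theorem: for $g\in L^2(P)$,

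$$E\Big|\sum_ta_t\,g(T^t\varepsilon)\Big|^2\le\|\hat a\|_\infty^2\,Eg^2. \tag{2.3}$$

To apply (2.3), we approximate the design by weights with bounded Fourier transforms. Put $m=\lfloor1/\zeta_n\rfloor$. For $M\in\mathbb N$, let $a^M$ be the sequence nearest to $z$ among the $\mathbb R^p$-valued sequences supported in $[2m+1,n-2m]$ with $\|\hat a\|_\infty\le M$. This set is convex and contains $0$, so $|a^M|\le|z|=\sqrt p$.

**Lemma 2.5.** *If $(H_1)$ holds and the design is flat, then $\lim_{M\to\infty}\limsup_n|a^M-z|=0$.*

*Proof.* We treat each column separately, using the analytic cut-off familiar from the interpolation of Hardy spaces (Kislyakov, 1999). Deleting the entries outside $[2m+1,n-2m]$ changes $z$ by at most $2\zeta_n^{1/2}$. After a translation, we have a polynomial $F$ with frequencies in $[0,N]$ and $\kappa(F)=0$. Here $N\to\infty$ because $n\ge p/\zeta_n^2$.

For integers $0<r<s$, let $V_{r,s}$ be the Fourier multiplier equal to 1 on $[-r,r]$, equal to 0 outside $[-s,s]$, and linear in between. It is a contraction on $L^2$. Writing it in terms of two Fejér kernels shows that its norm on $L^\infty$ is at most $(s+r)/(s-r)$.

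Take $r=\lfloor N/3\rfloor$ and split $F$ into $V_{r,2r}F$ and the remainder. Both parts have $\kappa=0$. After reflecting the frequencies of the remainder about $N/2$, both have frequencies in $[0,3N/4]$ for large $N$. We may therefore assume that $F$ has this property.

Let $H$ be the function in the Hardy space $H^2$ with real part $\log^+(|F|/M)$ and real mean. Then $Fe^{-H}$ has only nonnegative frequencies and is bounded by $M$. Moreover $|1-e^{-H}|\le\min(2,|H|)$ and $\|H\|_2\le2\|F\|_2/M$. The polynomial
$$G=V_{\lceil3N/4\rceil,N}(Fe^{-H})$$
has frequencies in $[0,N]$ and is bounded by $8M$ for large $N$. Since this multiplier fixes $F$, for every $L>0$,

$$\|G-F\|_2\le\|F(1-e^{-H})\|_2\le2\|(|F|-L)_+\|_2+2L\|F\|_2/M .$$

Taking real parts of the coefficients of $G$ preserves these bounds. Now let $n$, $M$ and $L$ tend to infinity, in that order. □

## 3 Estimation of Score Function

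Our target is $\Delta_n=\sum_tz_th_t$. Let $D_i=\sum_tz_{ti}\partial_t$ be the derivative along the $i$th column of $Z$. By Lemma 2.4,

$$E\,\Delta_{ni}\Phi=E\,D_i\Phi,\qquad\Phi\in\mathcal C. \tag{3.1}$$

Fix a compactly supported $C^2$ orthonormal wavelet basis of $L^2(\mathbb R)$, including the translates of the scaling function. Let $\mathcal G$ consist of the tensor products of its members in the variables $e_{-r},\dots,e_r$, for all $r\ge0$. Wavelet projections of continuous compactly supported functions converge uniformly (see Härdle et al., 1998). Hence the span of $\mathcal G$ is dense in $L^2(P)$ for every $P$.

Enumerate $\mathbb N\times\mathcal G$ as $(M_k,g_k)$, $k\ge1$. Define a $p\times K$ matrix $B(e)$ and a vector $d(e)\in\mathbb R^K$ by

$$B_{ik}(e)=\sum_ta^{M_k}_{ti}\,g_k(T^te),\qquad d_k(e)=\sum_{i=1}^pD_iB_{ik}(e).$$

Put $\ell(\theta,e)=|B(e)\theta|^2-2d(e)'\theta$. For nonrandom $\theta$, (3.1) gives

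$$E\,\ell(\theta,\varepsilon)=E|B(\varepsilon)\theta-\Delta_n|^2-E|\Delta_n|^2. \tag{3.2}$$

This is the score matching identity of Cox (1985) and Hyvärinen (2005). We minimize the penalized average of $\ell$ over $m$ shifts, and then average the minimizers over the time origin:

$$\widehat\theta(e)=\arg\min_\theta\Big\{\frac1m\sum_{s=0}^{m-1}\ell(\theta,T^se)+\frac{|\theta|^2}K\Big\},\qquad\bar\theta(e)=\frac1m\sum_{s=0}^{m-1}\widehat\theta(T^{-s}e).$$

A related use of stationarity and convexity occurs in universal prediction (Algoet, 1992). The estimated score and information are

$$S_n(e)=B(e)\bar\theta(e),\qquad\Gamma_n(e)=\big[(D_1B)(e)\bar\theta(e),\dots,(D_pB)(e)\bar\theta(e)\big]. \tag{3.3}$$

Their entries belong to $\mathcal C$. If $g_1,\dots,g_K$ involve only $e_{-m},\dots,e_m$, then $S_n$ and $\Gamma_n$ involve only $e_1,\dots,e_n$.

The next lemma shows that the fitted coefficients barely move when the slope changes.

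**Lemma 3.1.** *There is $C_K\ge1$, depending only on $p$, $K$ and the enumeration, such that for all $e,i,j$ and every stationary $P$,*

$$|D_iB|+|\bar\theta|\le C_K,\qquad E|B(\varepsilon)|^2\le C_K^2,\qquad|D_iD_jB|+|D_i\bar\theta|\le C_K\zeta_n^{1/2}.$$

*Proof.* Let $C$ denote constants with the stated dependence. The moment bound follows from (2.3).

Fix $i,k,e$, and put $c_t=\sum_lz_{t+l,i}(\partial_lg_k)(T^te)$. Then $|c|\le C$. The $k$th column of $D_i(B\circ T^s)$ is $\sum_ta^{M_k}_{t-s}c_t$. As a sequence in $s$, this is a convolution whose norm is at most $M_k|c|$ by Parseval's identity. Therefore

$$\sum_{s\in\mathbb Z}|D_i(B\circ T^s)|^2\le C. \tag{3.4}$$

In particular $|D_iB|+|d|\le C$.

Each entry of $D_iD_jB$ or $D_i(d\circ T^s)$ is bounded by at most $C$ sums of the form $C\sum_t|a_t^{M_k}||z_{t+l}||z_{t+l'}|$. By Cauchy–Schwarz, these entries are at most $C\zeta_n$, uniformly in $s$.

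Each $\widehat\theta\circ T^{-s}$ has the form $V^{-1}\bar d$, where $V=\mathbf B'\mathbf B+I/K$. Here $\mathbf B$ is $m^{-1/2}$ times a stack of $m$ distinct shifts of $B$, and $\bar d$ is the average of the same shifts of $d$. We have $\|V^{-1}\|\le K$ and $\|\mathbf BV^{-1}\|\le\sqrt K$. The first bound gives $|\bar\theta|\le C$. Also

$$D_i(V^{-1}\bar d)=V^{-1}D_i\bar d-V^{-1}(D_i\mathbf B)'\mathbf BV^{-1}\bar d-V^{-1}\mathbf B'(D_i\mathbf B)V^{-1}\bar d .$$

By (3.4), $|D_i\mathbf B|\le Cm^{-1/2}$. The right side therefore has norm at most $C(\zeta_n+m^{-1/2})\le C\zeta_n^{1/2}$. □

From now on, let $K=K_n\to\infty$ so slowly that $g_1,\dots,g_K$ involve only $e_{-m},\dots,e_m$ and

$$C_K^2\,\zeta_n^{1/2}\to0. \tag{3.5}$$

This choice does not depend on $P$.

**Theorem 3.2.** *If $(H_1)$–$(H_3)$ hold and the design is flat, then $E|S_n(\varepsilon)-\Delta_n|^2\to0$.*

*Proof.* We apply (3.1) to the estimator itself, as in Stein (1981):

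$$E|S_n-\Delta_n|^2-E|\Delta_n|^2=E\,\ell(\bar\theta(\varepsilon),\varepsilon)-2E\sum_i(BD_i\bar\theta)_i .$$

The last term is $o(1)$ by Lemma 3.1 and (3.5). For any nonrandom $\theta$, convexity, stationarity and the definition of $\widehat\theta$ give, in turn,

$$\begin{aligned}E\,\ell(\bar\theta(\varepsilon),\varepsilon)&\le\frac1m\sum_{s=0}^{m-1}E\,\ell(\widehat\theta(T^{-s}\varepsilon),\varepsilon)\\&=\frac1m\sum_{s=0}^{m-1}E\,\ell(\widehat\theta(\varepsilon),T^s\varepsilon)\le E\,\ell(\theta,\varepsilon)+\frac{|\theta|^2}K .\end{aligned}$$

With (3.2), this yields

$$E|S_n-\Delta_n|^2\le E|B\theta-\Delta_n|^2+|\theta|^2/K+o(1).$$

Fix $M$ and a function $g$ in the span of $\mathcal G$. For large $n$, a fixed coefficient vector padded with zeros gives $B\theta=\sum_ta^M_tg(T^t\varepsilon)$. Then

$$B\theta-\Delta_n=\sum_ta_t^M(g-h)(T^t\varepsilon)+\sum_t(a_t^M-z_t)h_t .$$

By (2.2) and (2.3),

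$$\limsup_nE|S_n-\Delta_n|^2\le2M^2E(g-h)^2+2C_P\limsup_n|a^M-z|^2 .$$

Let $g\to h$ in $L^2(P)$. Then let $M\to\infty$ and apply Lemma 2.5. □

**Remark 3.3.** Let $F_n$ be the empirical distribution function of the residuals and $R_t$ the rank of $e_t$. Since $e_t=F_n^{-1}(R_t/n)$, the statistic $S_n$ is a sum of serial rank statistics with estimated scores. Unlike the usual rank scores, these depend on the ranks of neighboring residuals as well.

## 4 Estimation of Slope Parameter

Throughout this section the design is flat. Fix $M$ with $\limsup_n|a^M-z|<1/2$, and let $A$ be the $n\times p$ matrix with rows $a_t^M$. Put $H_n=A'Z$ and $Y_n=A'\varepsilon$. For large $n$,

$$\|H_n-I\|\le\tfrac12,\qquad E|Y_n|^2\le M^2E\varepsilon_0^2. \tag{4.1}$$

Hence the initial estimator $\tilde b=H_n^{-1}A'y$ satisfies $\tilde b-b=O_P(1)$. With $\tilde e=y-Z\tilde b$, define

$$\widehat b=\tilde b+\Gamma_n(\tilde e)^{-1}S_n(\tilde e),\qquad\widehat\beta_n=(X'X)^{-1/2}\,\widehat b. \tag{4.2}$$

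The correction is omitted if $\Gamma_n(\tilde e)$ is singular.

By Lemma 3.1 and (3.5), $\sup_e|D_i\Gamma_n|\to0$. The derivative $D_iS_n$ differs from the $i$th column of $\Gamma_n$ by at most $C_K\zeta_n^{1/2}|B|$. Also $|B(e+Zu)|\le|B(e)|+\sqrt p\,C_K|u|$. Integrating along segments gives, for every $L<\infty$,

$$E\sup_{|u|\le L}\Big\{|S_n(\varepsilon+Zu)-S_n(\varepsilon)-\Gamma_n(\varepsilon)u|+|\Gamma_n(\varepsilon+Zu)-\Gamma_n(\varepsilon)|\Big\}\to0. \tag{4.3}$$

**Theorem 4.1.** *If $(H_1)$–$(H_3)$ hold and the design is flat, then $S_n(\varepsilon)$ and $\Gamma_n(\varepsilon)$ satisfy (a) and (b) of Definition 2.2.*

*Proof.* By (2.2) and Theorem 3.2, $\Delta_n$ and $S_n$ are bounded in $L^2(P)$. Apply (3.1) to $\Phi=S_{nj}\tanh\Gamma_{n,ji}$. The derivative bounds above give
$$E\,\Gamma_{n,ji}\tanh\Gamma_{n,ji}=E\,\Delta_{ni}\Phi+o(1)=O(1).$$
Since $x\tanh x\ge|x|-1$, the sequence $\Gamma_n$ is tight.

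Pass to a subsequence along which $(S_n,\Gamma_n,Y_n)$ converges weakly to $(S,\Gamma,Y)$ and $H_n\to H$. We identify the limit by Stein's characterization of the normal law. Let $\phi$ be a bounded $C^1$ function with bounded gradient, and let $\chi$ be $C^1$ with compact support. Apply (3.1) to $\phi(S_n,Y_n)\chi(\Gamma_n)$, replace $\Delta_n$ by $S_n$, and pass to the limit. Since $\chi$ is arbitrary,

$$E[S\,\phi(S,Y)\mid\Gamma]=E[\Gamma'\nabla_S\phi+H'\nabla_Y\phi\mid\Gamma]. \tag{4.4}$$

Take $\phi=e^{i\omega'S}$, first for rational $\omega$ and then for all $\omega$ by continuity. The conditional characteristic function $c(\omega)$ of $S$ satisfies $\nabla c(\omega)=-\Gamma'\omega\,c(\omega)$. Integration along rays gives $c(\omega)=\exp(-\omega'\Gamma\omega/2)$. Substituting this back shows that $\Gamma$ is symmetric. Thus $S\mid\Gamma\sim N(0,\Gamma)$.

Next take $\phi=L\tanh(Y_j/L)$ and let $L\to\infty$. Since $S$ and $Y$ are square integrable, $E[SY'\mid\Gamma]=H'$. This matrix is invertible by (4.1). Hence the conditional law of $S$ is not supported in a proper subspace, and $\Gamma$ is positive definite. This proves (b).

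For (a), fix $u$ and put $\Delta_n^*=-Z'\nabla p_n/p_n$. By Lemma 2.4, $\Delta_n^*$ is the conditional expectation of $\Delta_n$ given $\varepsilon_1,\dots,\varepsilon_n$. Theorem 3.2 therefore gives $E|\Delta_n^*-S_n|\to0$. For $0\le\tau\le1$, define

$$q_\tau(y)=p_n(y-\tau Zu)\exp\{-\tau u'S_n(y)+\tfrac12\tau^2u'\Gamma_n(y)u\}.$$

For almost every $y$, this is absolutely continuous in $\tau$, with

$$\frac{\partial q_\tau(y)}{\partial\tau}=q_\tau(y)\,u'\{\Delta_n^*(y-\tau Zu)-S_n(y)+\tau\Gamma_n(y)u\}.$$

On the set $\mathcal A=\{y:|S_n(y)|+|\Gamma_n(y)|\le L\}$, the exponential factor is bounded independently of $n$. Consequently

$$\int_{\mathcal A}|q_1-q_0|\,dy\le C_{L,u}\int_0^1E\big|\Delta_n^*(\varepsilon)-S_n(\varepsilon+\tau Zu)+\tau\Gamma_n(\varepsilon+\tau Zu)u\big|\,d\tau ,$$

and the right side tends to zero by (4.3). By tightness, $P(\varepsilon\notin\mathcal A)$ is uniformly small for large $L$. Since $q_0=p_n$, it follows that $q_1(\varepsilon)/q_0(\varepsilon)\to1$ in probability. This is (a). □

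**Theorem 4.2.** *If $(H_1)$ holds and the design is flat, the estimator (4.2) is efficient at every $P$ satisfying $(H_2)$ and $(H_3)$. Moreover $\Gamma_n(\tilde e)-\Gamma_n(\varepsilon)=o_P(1)$.*

*Proof.* We have $\tilde e=\varepsilon+Z(b-\tilde b)$ with $b-\tilde b=O_P(1)$. Thus (4.3) gives the second assertion, together with

$$S_n(\tilde e)=S_n(\varepsilon)+\Gamma_n(\varepsilon)(b-\tilde b)+o_P(1).$$

By Theorem 4.1, $\Gamma_n(\varepsilon)^{-1}=O_P(1)$. Substitution in (4.2) gives $\widehat b-b=\Gamma_n(\varepsilon)^{-1}S_n(\varepsilon)+o_P(1)$. □

In particular, under the same assumptions, $(\widehat b-b)'\Gamma_n(\tilde e)(\widehat b-b)$ converges in law to $\chi^2(p)$. This gives Wald tests and confidence ellipsoids, including when the limiting information is random.

## 5 Designs That Are Not Flat

Under $P_f$, the generalized least squares estimator of $b$ is $W_f'y$, where

$$W_f=\Omega_f^{-1}Z(Z'\Omega_f^{-1}Z)^{-1}.$$

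Since $I/2\preceq Z'\Omega_f^{-1}Z\preceq I$, we have $\|W_f\|\le2$, and each coordinate of $W_f'y$ has variance at most 2. Put $Q=I-ZZ'$. We use the notation $\Omega_f$ for any bounded even $f$.

If the design is not flat, $W_f$ is sensitive to changes of $f$ on very small sets. The following lemma makes this precise. A *cell* is the union of an interval in $[0,\pi]$ and its mirror image.

**Lemma 5.1.** *Suppose $\kappa(\hat z)>0$. There is $\sigma_0>0$, depending only on $p$ and $\kappa(\hat z)$, with the following property. Let $f_0\in\mathcal F$ be a trigonometric polynomial and let $\delta>0$. For infinitely many $n$, there are a column $w$ of $W_{f_0}$ and finitely many disjoint cells $E_k$ such that, with $\Omega_k=\Omega_{1_{E_k}}$,*

$$|E_k|\le\frac1n,\qquad\sum_k|E_k|<\delta,\qquad\sum_k|Q\Omega_kw|^2\ge\sigma_0^2 .$$

*Proof.* The constants $c_1,c_2,\gamma$ below are positive and depend only on $p$ and $\kappa(\hat z)$.

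We have $Z=\Omega_{f_0}W_{f_0}(Z'\Omega_{f_0}^{-1}Z)$, and the last factor has operator norm at most 1. For each column $w$ of $W_{f_0}$, the Fourier transform of $\Omega_{f_0}w$ is $f_0\hat w$ with the frequencies outside $[1,n]$ deleted. Since $f_0$ has fixed degree, the deleted part is uniformly bounded in $n$. Hence some column, with fixed index, satisfies
$$\kappa(\hat w)\ge c_1:=\kappa(\hat z)/(2p).$$

Define the even function $U(\lambda)\in\mathbb R^n$ by $U_s(\lambda)=\operatorname{Re}\{e^{-is\lambda}\hat w(\lambda)\}$. Then $\Omega_fw=\int fU$ for every bounded even $f$. Put $v=n^{-1/2}QU$. We have

$$|U|^2\ge\tfrac12|\hat w|^2\Big(n-\Big|\sum_{s=1}^ne^{2is\lambda}\Big|\Big),\qquad|Z'U|^2\le I_n|\hat w|^2 .$$

Thus $|v|\ge|\hat w|/2$ outside the set

$$N_n=\{I_n>n/8\}\cup\Big\{\Big|\sum_{s=1}^ne^{2is\lambda}\Big|>n/4\Big\}.$$

By Markov's inequality, $|N_n|\le\rho/n$, where $\rho=8p+16$.

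We claim that $\kappa(v)\ge c_2$. This is immediate if $\kappa(\hat w1_{N_n^c})\ge c_1/2$. Otherwise $\kappa(\hat w1_{N_n})>c_1/2$. For infinitely many $n$ there is then a point $\lambda_n$ with $|\hat w(\lambda_n)|\ge c_1\sqrt n/(2\sqrt\rho)$. The functions $s\mapsto n^{-1/2}\hat w(\lambda_n+s/n)$ belong to the family of entire functions satisfying

$$|\phi(s)|\le2e^{|\operatorname{Im}s|},\qquad|\phi(0)|\ge c_1/(2\sqrt\rho).$$

This family is compact by Montel's theorem. Hence there is $\gamma>0$ such that each member exceeds $\gamma$ in modulus on a subset of $[0,6\pi\rho]$ of length at least $4\pi\rho$. Indeed, otherwise a limit of members would vanish on a set of positive length, and so identically.

For large $n$ in our subsequence, $|\hat w|>\gamma\sqrt n$ on a set of measure at least $2\rho/n$. At least $\rho/n$ of this measure lies outside $N_n$. By (2.1), $\kappa(v)\ge\gamma\sqrt\rho/2$, which proves the claim.

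Fix an integer $L>4\pi/c_2$ and divide the circle into $Ln$ cells of equal measure. Let $\bar v$ be the function obtained by averaging $v$ on each cell. Since $v$ is a trigonometric polynomial of degree less than $n$ with $\|v\|_2\le2$, Poincaré's inequality gives

$$\|v-\bar v\|_2\le\frac\pi{Ln}\Big\|\frac{dv}{d\lambda}\Big\|_2\le\frac{2\pi}L<\frac{c_2}2 .$$

Therefore $\kappa(\bar v)>c_2/2$.

Choose $M$ with $4/M^2<\delta$, and let the $E_k$ be the cells on which $|\bar v|>M$. Their total measure is less than $\delta$. If $\bar v_k$ is the value of $\bar v$ on $E_k$, then $Q\Omega_kw=\sqrt n\,|E_k|\,\bar v_k$. By (2.1), for infinitely many $n$,

$$\sum_k|Q\Omega_kw|^2=\frac1L\int|\bar v|^21\{|\bar v|>M\}\ge\frac{c_2^2}{4L}=:\sigma_0^2 .\qquad\square$$

**Theorem 5.2.** *Suppose the design is not flat. For any estimator, the set of $f\in\mathcal F$ for which it is efficient at $P_f$ is meager in $\mathcal F$. In particular, no estimator is efficient at every $P_f$.*

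*Proof.* Take $\beta=0$, let $\widehat b_n$ be the corresponding estimator of $b$, and put

$$r_n(f)=E_f\min\{1,|\widehat b_n-W_f'y|\}.$$

Each $r_n$ is continuous on $\mathcal F$, and efficiency at $P_f$ implies $r_n(f)\to0$. We will find $\eta>0$ such that every closed set
$$\{f:r_n(f)\le\eta\text{ for all }n\ge n_0\}$$
has empty interior. The result then follows from Baire's theorem.

Trigonometric polynomials are dense in $\mathcal F$, by Fejér's theorem. Fix one, $f_0$, and fix $\delta>0$. It suffices to show that, for infinitely many $n$, some $f$ within distance $\delta$ of $f_0$ has $r_n(f)>\eta$, where $\eta$ does not depend on $f_0$ or $\delta$. We use a variant of the van Trees argument (Gill and Levit, 1995) in which the target depends on the data.

Take $n$, $w$ and the $E_k$ from Lemma 5.1. Put $\xi_k=Q\Omega_kw$ and $\sigma^2=\sum_k|\xi_k|^2\ge\sigma_0^2$. The cell matrices satisfy

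$$\Omega_k\succeq0,\qquad\sum_k\Omega_k\preceq I,\qquad\operatorname{tr}\Omega_k\le1. \tag{5.1}$$

In particular, $\sum_k|\Omega_kx|^2\le|x|^2$ for all $x$.

*The prior.* Let $\alpha=\min(1,\sigma_0)/4$ and $f_\theta=f_0+\sum_k\theta_k1_{E_k}$. Give the $\theta_k$ independent densities $q_k(s)=(2/\alpha)\sin^2(\pi s/\alpha)$, supported on $[0,\alpha]$ or on $[-\alpha,0]$. For large $n$, $f_0$ varies by less than $1/4$ on each cell. We can therefore choose the supports so that $f_\theta\in\mathcal F$. Also $\|f_\theta-f_0\|_1<\delta$. Below, $E$ denotes expectation over $\theta$ and $y\sim P_{f_\theta}$.

*Sensitivity of the target.* Write $\Omega=\Omega_{f_\theta}$, and let $w_\theta$ be the column of $W_{f_\theta}$ corresponding to $w$. Differentiation gives

$$\frac{\partial w_\theta}{\partial\theta_k}=-\Pi\,\Omega_kw_\theta,\qquad\Pi=\Omega^{-1}-\Omega^{-1}Z(Z'\Omega^{-1}Z)^{-1}Z'\Omega^{-1}.$$

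Since $\|\Pi\|\le1$ and $\|\sum_k\theta_k\Omega_k\|\le\alpha$, we have $|w_\theta-w|\le2\alpha\le\sigma/2$. Since $\xi_k'Z=0$, we also have $\xi_k'\Omega\Pi=\xi_k'$.

Let $\ell_k$ be the derivative in $\theta_k$ of the logarithm of the joint density of $(\theta,y)$. For any bounded statistic $b^*(y)$, integration by parts in $\theta$ gives

$$\begin{aligned}E\Big[(w_\theta'y-b^*)\sum_k(\xi_k'y)\ell_k\Big]&=E\sum_k\xi_k'\Omega_kw_\theta\\&\ge\sigma^2-\sigma E|w_\theta-w|\ge\frac{\sigma^2}2 .\end{aligned} \tag{5.2}$$

There are no boundary terms, because $q_k$ vanishes at the endpoints of its support.

*The score bound.* Write $y=\Omega^{1/2}N$, with $N$ standard normal, and put $A_k=\Omega^{-1/2}\Omega_k\Omega^{-1/2}$. Then

$$\ell_k=\frac{d\log q_k}{d\theta_k}+\tfrac12(N'A_kN-\operatorname{tr}A_k).$$

The first terms are independent and centered, with variance $4\pi^2/\alpha^2$. Since $\Omega\preceq2I$, their contribution to $\sum_k(\xi_k'y)\ell_k$ has second moment at most $8\pi^2\sigma^2/\alpha^2$.

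For the second terms, condition on $\theta$ and put $\gamma_k=\Omega^{1/2}\xi_k$. Decomposition into Hermite polynomials of degrees three and one gives

$$E\Big[\Big\{\sum_k(\gamma_k'N)(N'A_kN-\operatorname{tr}A_k)\Big\}^2\,\Big|\,\theta\Big]\le6\sum_{k,l}\gamma_k'\gamma_l\operatorname{tr}(A_kA_l)+4\Big|\sum_kA_k\gamma_k\Big|^2 .$$

The $A_k$ also satisfy (5.1). Thus the symmetric matrix $(\operatorname{tr}A_kA_l)$ has nonnegative entries and row sums at most 1. Moreover $\sum_k|A_kx|^2\le|x|^2$, so $|\sum_kA_k\gamma_k|^2\le\sum_k|\gamma_k|^2$ by duality. The right side is therefore at most $10\sum_k|\gamma_k|^2\le20\sigma^2$. Altogether,

$$E\Big\{\sum_k(\xi_k'y)\ell_k\Big\}^2\le\sigma^2\big(\sqrt5+\sqrt8\,\pi/\alpha\big)^2 .$$

*Conclusion.* By (5.2) and Cauchy–Schwarz,

$$\{E(b^*-w_\theta'y)^2\}^{1/2}\ge c:=\frac{\sigma_0}{2(\sqrt5+\sqrt8\,\pi/\alpha)}. \tag{5.3}$$

Choose $\Lambda\ge1$ so that clipping a centered normal variable of variance at most 2 to $[-\Lambda,\Lambda]$ changes it by at most $c/2$ in $L^2$. Let $b^*$ be the relevant coordinate of $\widehat b_n$, clipped to that interval. Its squared distance from the clipped value of $w_\theta'y$ is at most $4\Lambda^2\min\{1,|\widehat b_n-W_{f_\theta}'y|\}$. Hence (5.3) gives

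$$E\,r_n(f_\theta)\ge\frac{c^2}{16\Lambda^2}=:2\eta .$$

Some $\theta$ therefore has $r_n(f_\theta)>\eta$, and $\eta$ depends only on $p$ and $\kappa(\hat z)$. □

## 6 Discussion

**Flat designs.** A sufficient condition for flatness is $\sup_n\int I_n^2<\infty$. For $p=1$, this says that the squared sample autocorrelations of the regressor have a bounded sum. The Rudin–Shapiro sequence of signs is flat, because its periodograms are uniformly bounded (Rudin, 1959).

Almost every realization of an i.i.d. centered design with finite nonsingular covariance is also flat. Since $X'X/n$ converges, it suffices to check one column. The map $x\mapsto n^{-1/2}\|\hat x\|_4$ is convex and $n^{-1/4}$-Lipschitz. For bounded entries its mean is bounded, so the concentration inequality of Talagrand (1996) and the Borel–Cantelli lemma show that it is bounded almost surely. The general case follows by centered truncation, the strong law and the seminorm property of $\kappa$. The exceptional null set does not depend on $P$. A single randomization thus permits adaptation to all laws satisfying $(H_2)$ and $(H_3)$, including laws chosen after seeing the design.

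**Designs that fail.** If the design is flat, every weak limit of the measures $I_n\,d\lambda$ is absolutely continuous. This excludes polynomial trends, periodic regressors and before-and-after comparisons, whose limits have atoms. It also excludes the Thue–Morse sequence, whose limit is singular and continuous (Queffélec, 2010).

The limiting spectrum used by Grenander (1954) does not, however, decide the question. Repeat a Rudin–Shapiro block of length $q$ exactly $q$ times. The limiting spectrum is that of white noise. Yet $I_n$ concentrates on a set of vanishing measure around the multiples of $2\pi/q$, so Theorem 5.2 applies.

**Mixed models.** Suppose the errors form i.i.d. consecutive clusters of size $q$, with finite variance and a finite joint information matrix. Call their law $P_0$, and let $P$ be the average of its $q$ shifts. Then $P$ satisfies $(H_2)$ and $(H_3)$, and $P_0\le qP$. The shifted laws are ergodic under $T^q$, so any two are equal or mutually singular. The scores $h_t$ of $P$ and $P_0$ therefore agree $P_0$-almost surely.

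It follows that Theorem 3.2 and the moment bounds hold under $P_0$, up to the factor $q$. Section 4 makes no other use of stationarity. For flat designs satisfying $(H_1)$, the estimator (4.2) is thus also efficient under such cluster dependence, including the exchangeable dependence considered by Kwessi, Abebe and De Souza.

**Scope.** The efficiency result is pointwise in $P$, and we claim no rate for the approach to the bound. The impossibility result allows rough spectral densities, so it is compatible with the classical results that assume continuity. We have not treated errors with infinite variance or unbounded information matrices.

## References

Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.*, **20**:901–941.

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.*, **2**:63–74.

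Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*, **10**:647–671.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.*, **37**:271–288.

Dionne, L. (1981). Efficient nonparametric estimators of parameters in the general linear hypothesis. *Ann. Statist.*, **9**:457–464.

Drost, F. C., Klaassen, C. A. J., and Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Ann. Statist.*, **25**:786–817.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**:59–79.

Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. *Ann. Math. Statist.*, **25**:252–272.

Hallin, M., Taniguchi, M., Serroukh, A., and Choy, K. (1999). Local asymptotic normality for regression models with long-memory disturbance. *Ann. Statist.*, **27**:2054–2080.

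Hannan, E. J. (1963). Regression for time series. In *Time Series Analysis* (M. Rosenblatt, ed.), pages 17–37. Wiley, New York.

Härdle, W., Kerkyacharian, G., Picard, D., and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*. Springer, New York.

Hidalgo, J. and Robinson, P. M. (2002). Adapting to unknown disturbance autocorrelation in regression with long memory. *Econometrica*, **70**:1545–1581.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.*, **6**:695–709.

Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā Ser. A*, **44**:173–212.

Jurečková, J., Koul, H., and Picek, J. (2026). R-estimation in a linear model with autoregressive errors. arXiv:2608.13150.

Kislyakov, S. V. (1999). Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.*, **13**:102–140.

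Kloke, J. D., McKean, J. W., and Rashid, M. M. (2009). Rank-based estimation and associated inferences for linear models with cluster correlated errors. *J. Amer. Statist. Assoc.*, **104**:384–390.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Ann. Statist.*, **15**:112–133.

Kwessi, E., Abebe, A., and De Souza, G. *Efficient rank regression with wavelet estimated scores*.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, second edition. Springer, New York.

Naranjo, J. D. and McKean, J. W. (1997). Rank regression with estimated scores. *Statist. Probab. Lett.*, **33**:209–216.

Queffélec, M. (2010). *Substitution Dynamical Systems: Spectral Analysis*, second edition. Springer, Berlin.

Robinson, P. M. (2005). Efficiency improvements in inference on stationary and nonstationary fractional time series. *Ann. Statist.*, **33**:1800–1842.

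Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, **10**:855–859.

Steigerwald, D. G. (1992). Adaptive estimation in time series regression models. *J. Econometrics*, **54**:251–275.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**:1135–1151.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, **3**:267–284.

Talagrand, M. (1996). A new look at independence. *Ann. Probab.*, **24**:1–34.

van Eeden, C. (1970). Efficiency-robust estimation of location. *Ann. Math. Statist.*, **41**:172–181.
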